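# A Short Proof of Weight Convergence for SCM-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCM-relaxation selects the synthetic control weights of smallest Euclidean norm among those that nearly solve the normal equations. The main theorem of Liao, Shi, and Zheng (2025) states that, with $K$ latent groups, $r$ factors, and tuning parameter $\eta$, these weights approach an oracle at the $L_1$ rate $[(K\wedge r)^2\eta]^{1/3}$. We give a three-step proof that uses neither group-level weight estimates nor compatibility inequalities. It yields the faster rate $(K\wedge r)^{3/4}\eta^{1/2}$ in every case covered by the original argument, and in two further cases. The theorem as printed is false when $K>r$ and zero oracle weights are allowed without restriction, as we show by counterexample. Our error bound remains valid there, and it is attained up to a constant factor.

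## 1 Introduction

A synthetic control predicts the untreated outcome of a treated unit by a weighted average of donors (Abadie, Diamond, and Hainmueller, 2010). With many donors, very different weight vectors can fit the pre-treatment data almost equally well. Liao, Shi, and Zheng (2025, henceforth LSZ) choose among them by *SCM-relaxation*, which spreads the weights as evenly as an approximate moment condition permits. Their Theorem 1 gives the rate at which these weights approach a noise-free oracle when the donors form $K$ latent groups in a model with $r$ factors.

Their proof aggregates the weights by group and links the individual and aggregated errors through two compatibility inequalities. It then bounds a quadratic form from both sides and solves a fourth-degree inequality, once for $K\le r$ and once for $K>r$.

This paper has two results. The first is a shorter proof. The oracle weight of a donor is the positive part of an affine function of its factor loading. Consequently, for any simplex vector no longer than the oracle, the squared distance to the oracle is at most twice the slope of that function times the error in matching the treated unit's loading. The relaxed constraint bounds this error directly. Theorem 1 records the resulting inequality under exactly the assumptions of LSZ, and Lemma 1 bounds the slope.

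The second is a correction. **LSZ's theorem cannot be proved exactly as printed, because its assumptions admit counterexamples.** Their argument is valid when $K\le r$, and when $K>r$ and all oracle weights are positive. We prove the full conclusion in both cases, at a better rate and with $K$ and $r$ allowed to diverge. We also prove it for $K>r$ with zero oracle weights, provided the group loadings are fixed or the positively weighted donors have enough variation in their loadings. Proposition 1 shows that the weights can be inconsistent without some such proviso.

The ingredients come from several lines of work. Shi, Su, and Xie (2025) introduced $L_2$-relaxation. Shi and Wang (2025) obtain, through the dual problem, a square-root rate in the tuning parameter for regression without the simplex constraint. The positive-part form is familiar for balancing weights (Ben-Michael, Feller, Hirshberg, and Zubizarreta, 2021). Our last step is the standard source-condition argument from inverse problems (Burger and Osher, 2004; Grasmair, Haltmeier, and Scherzer, 2011); see Neubauer (1988) for source conditions under convex constraints. Koo and Guo (2025) discuss the instability of weights on nearly identical donors, which is the mechanism behind our counterexamples. Remark 1 lists what we retain from LSZ.

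**Organization.** Section 2 defines the model and the estimator. Section 3 states the assumptions and results, and Section 4 concludes. The appendix contains all proofs, none of which invokes a result of LSZ.

## 2 Setup

Let $[N]=\{1,\dots,N\}$, let $1_N$ be the vector of ones, and let $\Delta_N=\{w\in\mathbb R^N:w\ge0,\ 1_N'w=1\}$. Positive parts $(\cdot)_+$ are taken entrywise. For a matrix $A$, $\operatorname{col}(A)$ is the column space and $\varsigma_{\min}(A)$ is the smallest *nonzero* singular value. We write $\succeq$ for the positive semidefinite order and "w.p.a.1" for "with probability approaching one."

### 2.1 Model

Unit $0$ is treated after period $T_0$, and units $1,\dots,J$ are donors. Untreated outcomes satisfy
$$
y_{jt}=\lambda_j'f_t+u_{jt},\tag{1}
$$
with nonrandom loadings $\lambda_j\in\mathbb R^r$. Stacking the pre-treatment periods gives $y_j=F\lambda_j+u_j$. Put $Y=(y_1,\dots,y_J)$, $\Lambda=(\lambda_1,\dots,\lambda_J)'$, and $\hat\Omega=F'F/T_0$.

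The donors fall into $K$ groups of sizes $J_1,\dots,J_K$. Members of group $k$ share the loading $\lambda_k^{\rm co}$, and $\Lambda^{\rm co}=(\lambda_1^{\rm co},\dots,\lambda_K^{\rm co})'$. Throughout,
$$
m=K\wedge r=\min(K,r),\qquad \varphi=\sqrt{(\log J)/T_0}.
$$

### 2.2 SCM-relaxation

With $\hat\Sigma=Y'Y/T_0$ and $\hat\Upsilon=Y'y_0/T_0$, the estimator $\hat w$ solves
$$
\min_{w\in\Delta_J}\|w\|_2^2\quad\text{s.t.}\quad\|\hat\Sigma w-\hat\Upsilon\|_\infty\le\eta.\tag{2}
$$
The oracle $w^*$ solves the same problem with the errors and $\eta$ set to zero:
$$
\min_{w\in\Delta_J}\|w\|_2^2\quad\text{s.t.}\quad\Lambda\hat\Omega(\Lambda'w-\lambda_0)=0.\tag{3}
$$

## 3 Asymptotic Theory

Limits are taken as $T_0\to\infty$, and $J$, $K$, $r$, and $\eta$ may depend on $T_0$.

### 3.1 Conditions

The four assumptions below are those of LSZ. They are imposed for all large $T_0$, with positive constants $\underline c$ and $\bar c$ that do not depend on $T_0$. Let $\sigma_{ij}=\mathbb E(u_i'u_j)/T_0$. For a nonempty set $A\subseteq[J]$, let $\bar\lambda_A$ be the mean loading over $A$, and define
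$$
V_A=\frac1J\sum_{j\in A}(\lambda_j-\bar\lambda_A)(\lambda_j-\bar\lambda_A)'.
$$

**Assumption 1** (Factors and loadings).

(a) $\hat\Omega$ is nonsingular, and $\|\hat\Omega-\Omega\|_2\to_p0$ for a nonrandom symmetric $\Omega$ with eigenvalues in $[\underline c,\bar c]$.

(b) $\|\lambda_0\|_2+\max_{j\in[J]}\|\lambda_j\|_2\le\bar c$. The matrix $\Lambda^{\rm co}$ has rank $m$, and its squared nonzero singular values lie in $[\underline cK/m,\ \bar cK/m]$. If $K>r$ and $1_J\notin\operatorname{col}(\Lambda)$, then $V_{[J]}\succeq(\underline c/r)I_r$.

**Assumption 2** (Convex hull). $\lambda_0$ is a convex combination of $\lambda_1^{\rm co},\dots,\lambda_K^{\rm co}$.

**Assumption 3** (Errors).

(a) Each $u_{jt}$ has mean zero and is uncorrelated with $f_t$.

(b) $\max_{0\le j\le J}\|F'u_j/T_0\|_\infty=O_p(\varphi)$.

(c) $\max_{i\in[J]}\bigl(|\sigma_{i0}|+J^{-1}\sum_{j\in[J]}|\sigma_{ij}|\bigr)=O(\varphi)$.

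(d) $\max_{0\le i,j\le J}|u_i'u_j/T_0-\sigma_{ij}|=O_p(\varphi)$.

**Assumption 4** (Group sizes and tuning).

(a) $\min_kJ_k\ge\underline cJ/K$.

(b) $m^2\eta\to0$ and $K\sqrt r\,\varphi/\eta\to0$.

Theorem 1 of LSZ asserts that these assumptions imply
$$
\|\hat w-w^*\|_1=O_p\bigl((m^2\eta)^{1/3}\bigr),\qquad
\|\hat w-w^*\|_2=O_p\bigl((m^2\eta)^{1/3}/\sqrt J\bigr).\tag{4}
$$
We begin with a description of the oracle that is valid on the boundary of the simplex as well as in its interior.

**Lemma 1** (Oracle weights). *Under Assumptions 1, 2, and 4(a), problem (3) has a unique solution. It is nonrandom and constant within groups, with $\Lambda'w^*=\lambda_0$ and $J\|w^*\|_\infty\le K/\underline c$. Moreover,*
$$
Jw^*=(\Lambda\mu+\nu1_J)_+\tag{5}
$$
*for some $\mu\in\mathbb R^r$ and $\nu\in\mathbb R$. Define the oracle slope $\kappa$ as the infimum of $\|\mu\|_2$ over all such representations. Then $\kappa=O(m)$ in each of the following cases:*

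*(i) $K\le r$;*

*(ii) $w^*$ has no zero entry or, more generally, $w^*\in\operatorname{col}(\Lambda,1_J)$;*

*(iii) $V_A\succeq(\underline c/r)I_r$ for $A=\{j:w_j^*>0\}$;*

*(iv) $\Lambda^{\rm co}$ does not depend on $T_0$.*

Cases (i) and (ii) cover the scope of LSZ's argument. Cases (iii) and (iv) are additional.

### 3.2 $L_2$-norm Objective Function

**Theorem 1** (Convergence of $\hat w$). *Under Assumptions 1–4, w.p.a.1 problem (2) is feasible and*
$$
\|\Lambda'\hat w-\lambda_0\|_2\le\frac{4\sqrt m\,\eta}{\underline c^2},\qquad
\|\hat w-w^*\|_1^2\le J\|\hat w-w^*\|_2^2\le\frac{8\kappa\sqrt m\,\eta}{\underline c^2}.\tag{6}
$$
*In particular, in each of the cases (i)–(iv) of Lemma 1,*
$$
\|\hat w-w^*\|_1=O_p\bigl(m^{3/4}\eta^{1/2}\bigr),\qquad
\|\hat w-w^*\|_2=O_p\bigl(m^{3/4}\eta^{1/2}/\sqrt J\bigr).
$$

Since $m^{3/4}\eta^{1/2}\le(m^2\eta)^{1/2}$ and $m^2\eta\to0$, these rates imply (4), even with $o_p$ in place of $O_p$. More generally, (6) implies (4) whenever $\kappa=O(m^{5/6}\eta^{-1/3})$.

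**Remark 1.** The proof has three steps. First, the noise is small enough that $w^*$ is feasible, so $\|\hat w\|_2\le\|w^*\|_2$. Second, the constraint in (2) gives the loading bound in (6). Third, (5) gives
$$
J\|\hat w-w^*\|_2^2\le2\kappa\,\|\Lambda'\hat w-\lambda_0\|_2.
$$
None of the three steps distinguishes $K\le r$ from $K>r$.

The first step condenses LSZ's Lemmas S.2 and S.3, and our slope bound in case (ii) corresponds to their Lemma S.1(ii). The displayed inequality appears for interior oracles with $K>r$ in the proof of their Lemma S.4. They control the noise at $\hat w$ by a norm comparison in their Appendix D. They also derive a loading bound of the same order, by group averaging and a case split, for their Theorem 4 on treatment effects, but do not apply it to the weights.

The simplification comes from proving the loading bound first and using (5) in every case. This removes the closed forms for the oracle, the spectral analysis of the group covariance matrix, the group-level compatibility inequality, and the two fourth-degree inequalities.

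LSZ apply their weight bound to prediction risk, and this application also becomes short. Let $R_0(w)$ and $R_1(w)$ be the averages of $(\sum_jw_jy_{jt}-y_{0t})^2$ over the $T_0$ pre-treatment and $T_1$ post-treatment periods, computed from untreated outcomes.

**Theorem 2** (Empirical risks). *Let Assumptions 1–4 hold.*

*(i) $|R_0(\hat w)-R_0(w^*)|\le4\eta$ w.p.a.1.*

*(ii) Suppose the post-treatment sample follows (1) with the same loadings and the same $\sigma_{ij}$, and satisfies Assumptions 1(a), 3(b), and 3(d) with $T_1$ in place of $T_0$. Then*
$$
R_1(\hat w)-R_1(w^*)=o_p(1)+O_p\Bigl(\sqrt{r\log(J)/T_1}\Bigr)\|\hat w-w^*\|_1.
$$

In cases (i)–(iv) of Lemma 1, the right side is $o_p(1)$ under LSZ's condition $r\log(J)/T_1=O(1)$. If $r\log(J)/T_1\to0$, it is $o_p(1)$ whatever the value of $\kappa$.

### 3.3 Zero Oracle Weights

We now show that $\kappa$ cannot be removed from (6). Take $r=1$ and give every group $T_0$ members. Let all $f_t$ and $u_{jt}$ be independent and uniform on $\{-1,1\}$. Let $1/\eta$ be the largest power of two not exceeding $T_0^{1/5}$.

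**Proposition 1** (Counterexamples). *Both of the following designs satisfy Assumptions 1–4.*

*(a) Let $K=1/\eta$, $\lambda_k^{\rm co}=1-(k-1)/K$, and $\lambda_0=1$. Then $\|\hat w-w^*\|_1\ge2-\sqrt2$ w.p.a.1.*

*(b) Let $K=3$. Choose any sequence $\gamma\in(0,1/2]$ with $\gamma^2/\eta\to\infty$, and set*
$$
\epsilon=\frac{\eta}{2\gamma},\qquad\Lambda^{\rm co}=(1,\ 1-\epsilon,\ 0)',\qquad\lambda_0=1-\epsilon\Bigl(\frac12-\gamma\Bigr).
$$
*Then $\kappa=12\gamma^2/\eta$ for large $T_0$, and $\|\hat w-w^*\|_1\ge\gamma=\sqrt{\kappa\eta/12}$ w.p.a.1.*

Design (a) contradicts (4). Its grids are nested, so it can be generated by adding donors without ever changing the loading of an existing unit. Design (b) with $\gamma=1/2$ gives inconsistency with only three groups. Across design (b), the weight bound in (6) is exact up to a constant factor, and (4) holds if and only if $\kappa=O(\eta^{-1/3})$. This is the sufficient condition stated after Theorem 1, with $m=1$.

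**Remark 2.** For $K>r$, LSZ derive their multiplier formulas and the first-order condition (S.7) assuming that every oracle weight is positive. Their Lemmas S.1(ii) and S.4 then use these formulas without that assumption. When some weights vanish, the truncation in (5) matters. The slope then depends on local features of the loadings that Assumption 1 does not control. Case (iii) of Lemma 1 offers one repair, which imposes LSZ's variation condition on the positively weighted donors.

## 4 Conclusion

Convergence of the SCM-relaxation weights follows from feasibility of the oracle, a bound on the loading error, and the positive-part form of the oracle. This argument is shorter than the original one and improves the exponent of $\eta$ from $1/3$ to $1/2$. It also identifies the oracle slope as the quantity that the original assumptions leave uncontrolled when groups outnumber factors and some groups receive no weight.

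## References

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. *Journal of the American Statistical Association* 105, 493–505.

Ben-Michael, E., A. Feller, D. A. Hirshberg, and J. R. Zubizarreta (2021). The balancing act in causal inference. arXiv:2110.14831.

Burger, M. and S. Osher (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20, 1411–1421.

Grasmair, M., M. Haltmeier, and O. Scherzer (2011). The residual method for regularizing ill-posed problems. *Applied Mathematics and Computation* 218, 2693–2710.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

Koo, T. and Z. Guo (2025). Synthetic control with weight uncertainty: Robust identification and statistical inference. arXiv:2511.02632.

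Liao, C., Z. Shi, and Y. Zheng (2025). A relaxation approach to synthetic control. arXiv:2508.01793. Statements and numbering refer to the revised version, whose moment condition has no scalar shift.

Neubauer, A. (1988). Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. *Journal of Approximation Theory* 53, 304–320.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shi, Z., L. Su, and T. Xie (2025). $\ell_2$-relaxation: With applications to forecast combination and portfolio analysis. *Review of Economics and Statistics* 107. arXiv:2010.09477.

Shi, Z. and Y. Wang (2025). L2-relaxation for economic prediction. arXiv:2510.12183.

## A Proof of Main Results

Sections A.1 and A.2 together form the complete proof of Theorem 1. Sections A.3 and A.4 treat the risks and the counterexamples.

Write $h=\hat w-w^*$ and $s=\varsigma_{\min}(\Lambda)$. By Assumption 4(a), $\Lambda'\Lambda\succeq(\underline cJ/K)\Lambda^{{\rm co}\prime}\Lambda^{\rm co}$. Both sides have rank $m$, so Assumption 1(b) gives
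$$
s^2\ge\underline c^2J/m.\tag{A.1}
$$

### A.1 Proof of Lemma 1

Assumption 2 provides $w^o\in\Delta_J$ with $\Lambda'w^o=\lambda_0$. The constraint in (3) reads $\Lambda\hat\Omega\Lambda'(w-w^o)=0$. Since $\hat\Omega$ is positive definite, this is equivalent to $\Lambda'w=\lambda_0$. Thus $w^*$ is the unique shortest vector in a nonrandom, nonempty, compact convex set. Exchanging two donors of one group preserves the problem, so $w^*$ is constant within groups. Hence $\|w^*\|_\infty\le1/\min_kJ_k\le K/(\underline cJ)$.

All constraints are affine, so the Karush–Kuhn–Tucker conditions hold without further qualification (Rockafellar, 1970, Section 28). They give $Jw^*=\Lambda\mu+\nu1_J+\xi$ with $\xi\ge0$ and $\xi_jw_j^*=0$ for all $j$, which is (5).

Cases (i)–(iii) follow from two observations.

- If $w^*\in\operatorname{col}(\Lambda)$, write $Jw^*=\Lambda\mu$ with $\mu\in\operatorname{col}(\Lambda')$. Then $\Lambda'\Lambda\mu=J\lambda_0$, and (A.1) gives $\kappa\le J\bar c/s^2\le\bar cm/\underline c^2$. This covers (i), where $\operatorname{col}(\Lambda)$ contains every vector that is constant within groups. It also covers (ii) when $1_J\in\operatorname{col}(\Lambda)$.

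- Suppose $(\mu,\nu)$ satisfies (5) and $Jw_j^*=\lambda_j'\mu+\nu$ on a set $A$ outside which $w^*$ vanishes. Multiplying by $(\lambda_j-\bar\lambda_A)/J$ and summing over $A$ gives $\lambda_0-\bar\lambda_A=V_A\mu$. If $V_A\succeq(\underline c/r)I_r$, then $\Lambda$ has rank $r$, so $m=r$ and $\kappa\le\bar cm/\underline c$. This covers (iii). With $A=[J]$ and Assumption 1(b), it covers the rest of (ii).

For the additional case (iv), we use a finiteness argument in the manner of Hoffman (1952). Let $b_k=(\lambda_k^{{\rm co}\prime},1)'$, and let $a_k\in[0,K/\underline c]$ be the value of $Jw_j^*$ in group $k$. Choose a shortest $\theta=(\mu',\nu)'$ with $(b_k'\theta)_+=a_k$ for all $k$. Let $B$ be the matrix whose rows are the $b_k'$ with $b_k'\theta=a_k$.

Every other $k$ has $b_k'\theta<0$, so small moves of $\theta$ along the kernel of $B$ preserve (5). By minimality, $\theta$ lies in the row space of $B$. Therefore $\kappa\le\|\theta\|_2\le\|a\|_2/\varsigma_{\min}(B)$. When $\Lambda^{\rm co}$ is fixed, $\|a\|_2$ is bounded and only finitely many matrices $B$ can occur. Hence $\kappa=O(1)$. ∎

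### A.2 Proof of Theorem 1

**Step 1: The oracle is feasible.** Define
$$
E_{ij}=T_0^{-1}\bigl(\lambda_i'F'u_j+\lambda_j'F'u_i+u_i'u_j\bigr),\qquad E=(E_{ij})_{i,j\in[J]},\qquad e=(E_{i0})_{i\in[J]}.
$$
By (1),
$$
\hat\Sigma w-\hat\Upsilon=\Lambda\hat\Omega(\Lambda'w-\lambda_0)+(Ew-e).\tag{A.2}
$$
Since $\|\lambda_j\|_1\le\bar c\sqrt r$, Assumptions 3(b) and 3(d) give $\max_{i,j}|E_{ij}-\sigma_{ij}|=O_p(\sqrt r\varphi)$. With Assumptions 3(c) and 4(b), it follows that
$$
\delta:=\max_{i\in[J]}\Bigl(|E_{i0}|+\frac1J\sum_{j\in[J]}|E_{ij}|\Bigr)=O_p(\sqrt r\varphi)=o_p(\eta/K).
$$
The matrix $E$ is symmetric with absolute row sums at most $J\delta$. Its $L_q$ operator norm is therefore at most $J\delta$ for $q\in\{2,\infty\}$. Also $\|e\|_q\le\delta\|1_J\|_q\le J\delta\|w\|_q$ for $w\in\Delta_J$. Hence
$$
\|Ew-e\|_q\le2J\delta\|w\|_q\qquad(w\in\Delta_J,\ q\in\{2,\infty\}).\tag{A.3}
$$
From now on we work on the event
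$$
2J\delta\|w^*\|_\infty\le\eta\quad\text{and}\quad\hat\Omega\succeq(\underline c/2)I_r,
$$
which occurs w.p.a.1 by Lemma 1 and Assumption 1(a). By (A.2) and (A.3), $w^*$ is feasible for (2). Thus $\hat w$ exists and $\|\hat w\|_2\le\|w^*\|_2$.

**Step 2: The loading error is small.** Put $z=\Lambda'\hat w-\lambda_0=\Lambda'h$. Apply (A.2) and (A.3) at $\hat w$, and use $\|\hat w\|_2\le\|w^*\|_2\le\sqrt J\|w^*\|_\infty$:
$$
\|\Lambda\hat\Omega z\|_2\le\sqrt J\eta+2J\delta\|\hat w\|_2\le2\sqrt J\eta.
$$
The orthogonal projection $v$ of $h$ onto $\operatorname{col}(\Lambda)$ satisfies $\Lambda'v=z$ and $\|v\|_2\le\|z\|_2/s$. Therefore
$$
\frac{\underline c}{2}\|z\|_2^2\le z'\hat\Omega z=v'\Lambda\hat\Omega z\le\frac{2\sqrt J\eta}{s}\|z\|_2.
$$
By (A.1), $\|z\|_2\le4\sqrt m\,\eta/\underline c^2$.

**Step 3: The weight error is small.** Take any $(\mu,\nu)$ satisfying (5). For every $j$,
$$
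Jw_j^*h_j\ge(\lambda_j'\mu+\nu)h_j.
$$
Indeed, equality holds if $w_j^*>0$, while $w_j^*=0$ implies $\lambda_j'\mu+\nu\le0\le h_j$. Summing and using $1_J'h=0$ gives $Jw^{*\prime}h\ge\mu'z$. Hence
$$
J\|h\|_2^2=J\bigl(\|\hat w\|_2^2-\|w^*\|_2^2\bigr)-2Jw^{*\prime}h\le-2\mu'z\le2\|\mu\|_2\|z\|_2.
$$
Taking the infimum over $\mu$, inserting Step 2, and using $\|h\|_1^2\le J\|h\|_2^2$ proves (6). The stated rates follow from $\kappa=O(m)$. ∎

### A.3 Proof of Theorem 2

Expanding the squares gives
$$
R_0(\hat w)-R_0(w^*)=h'\bigl[(\hat\Sigma\hat w-\hat\Upsilon)+(\hat\Sigma w^*-\hat\Upsilon)\bigr].
$$
Both weight vectors are feasible for (2) w.p.a.1, and $\|h\|_1\le2$. This proves (i).

For (ii), mark post-treatment quantities with a tilde. The same expansion and (A.2) give
$$
R_1(\hat w)-R_1(w^*)=z'\tilde\Omega z+h'\bigl[\tilde E(\hat w+w^*)-2\tilde e\bigr].
$$
The first term is $O_p(m\eta^2)=o_p(1)$ by (6). Replacing every $\tilde E_{ij}$ by $\sigma_{ij}$, including for $j=0$, changes the second term by at most
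$$
4\|h\|_1\max_{i,j}|\tilde E_{ij}-\sigma_{ij}|=O_p\Bigl(\sqrt{r\log(J)/T_1}\Bigr)\|h\|_1.
$$
After this replacement, the argument for (A.3) applies with $O(\varphi)$ in place of $\delta$, by Assumption 3(c). Since $\|\hat w\|_2\le\|w^*\|_2$ w.p.a.1, the resulting term is $O_p(J\varphi\|w^*\|_2^2)$. Finally, $\|w^*\|_2^2\le\|w^*\|_\infty\le K/(\underline cJ)$ and $K\varphi\to0$. ∎

### A.4 Proof of Proposition 1

**The assumptions.** Here $\hat\Omega=1$, and $\epsilon\to0$ in design (b). For large $T_0$, all loadings lie in $[0,1]$. The variance of the group loadings is $(K^2-1)/(12K^2)\ge1/16$ in (a) and at least $1/9$ in (b). Thus $K/16\le\sum_k(\lambda_k^{\rm co})^2\le K$, and Assumptions 1, 2, and 4(a) hold with $\underline c=1/16$ and $\bar c=2$.

Assumption 3(a) is immediate. The products $f_tu_{jt}$, and $u_{it}u_{jt}$ for $i\ne j$, are uniform signs independent over $t$, while $u_{jt}^2=1$. Hoeffding's inequality and a union bound give Assumptions 3(b) and 3(d). The quantity in 3(c) equals $1/J=O(\varphi)$. Finally, $m=1$, $\eta\to0$, and $K\varphi/\eta=O(T_0^{-1/10}\sqrt{\log T_0})$, which gives 4(b).

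**A feasible comparison vector.** Let $\bar w$ be uniform on the first two groups. In both designs, $\lambda_0-\Lambda'\bar w=\eta/2$. By (A.2) and (A.3),
$$
\|\hat\Sigma\bar w-\hat\Upsilon\|_\infty\le\eta/2+K\delta\le\eta\qquad\text{w.p.a.1}.
$$
Let $p_k$ be the total weight that $\hat w$ gives to group $k$. The Cauchy–Schwarz inequality and the minimality of $\hat w$ imply
$$
\sum_kp_k^2\le T_0\|\hat w\|_2^2\le T_0\|\bar w\|_2^2=\frac12\qquad\text{w.p.a.1}.\tag{A.4}
$$

**Design (a).** Only group 1 attains the largest loading, which equals $\lambda_0$. Thus $w^*$ is supported on that group. By (A.4), $\|h\|_1\ge2(1-p_1)\ge2-\sqrt2$ w.p.a.1.

**Design (b).** Any group totals that reproduce $\lambda_0$ have the form
$$
\Bigl(\tfrac12+\gamma+t/\epsilon-t,\ \ \tfrac12-\gamma-t/\epsilon,\ \ t\Bigr),\qquad t\ge0.
$$
Their sum of squares is convex in $t$. Its derivative at zero is $4\gamma/\epsilon-1-2\gamma$, which is eventually positive because $\gamma/\epsilon=2\gamma^2/\eta\to\infty$. Hence the oracle totals are $(\frac12+\gamma,\frac12-\gamma,0)$.

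Representation (5) requires $\mu+\nu=3(\frac12+\gamma)$ and $(1-\epsilon)\mu+\nu\le3(\frac12-\gamma)$, so $\mu\ge6\gamma/\epsilon$. The choice $\mu=6\gamma/\epsilon$ eventually makes $\nu<0$ and then satisfies (5). Thus $\kappa=6\gamma/\epsilon=12\gamma^2/\eta$.

Suppose that (6) and (A.4) hold and that $\|h\|_1<\gamma$. Then $p_1-p_2>\gamma$. Since $\Lambda'h=-\epsilon(p_2-\frac12+\gamma)-p_3$, we also have
$$
p_3\le|\Lambda'h|+\epsilon\gamma\le C\eta,\qquad C=4/\underline c^2+1/2.
$$
By (A.4),
$$
\gamma^2<(p_1-p_2)^2=2(p_1^2+p_2^2)-(1-p_3)^2\le2p_3\le2C\eta.
$$
This is impossible for large $T_0$ because $\gamma^2/\eta\to\infty$. Therefore $\|h\|_1\ge\gamma$ w.p.a.1. ∎
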